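# Metrics and computability in reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Some exploration algorithms for continuous state spaces need a metric under which the Q-function of every policy is Lipschitz. Le Lan, Bellemare and Castro (2021) introduced the smallest such metric, asked whether it is NP-hard to compute, and proposed to approximate it. We determine how well this can be done. For MDPs with affine dynamics and uniform noise, the least worst-case additive error of any computable estimate, with no limit on running time, is exactly $\frac{\gamma^2}{1+\gamma}V_{\max}$. As $\gamma\to1$, this is asymptotically the error of the constant guess $V_{\max}/2$. The lower bound holds for MDPs that are absorbed after three steps and are bisimilar to a five-state MDP. The upper bound comes from a new metric with a closed form. For finite MDPs, the same constant is the exact limit of polynomial-time approximation unless P = NP.

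## 1 Introduction

A state metric helps an agent when the functions it learns are continuous under that metric, and when the metric itself can be evaluated. Le Lan, Bellemare and Castro (2021) classified behavioural metrics by the first property. Among their value-based metrics, the strongest guarantee belongs to the *all-policy metric*

$$d_{\Delta_\forall}(s,t)=\sup_{\pi\in\Pi}\max_{a\in\mathcal A}|Q^\pi(s,a)-Q^\pi(t,a)|.$$

It makes every $Q^\pi$ Lipschitz, as the algorithm of Pazis and Parr (2013) requires. Their taxonomy records its complexity as "NP-hard?", and they suggest estimating it from a sample of policies.

```
       1/(1+γ)               a₀
  S ────────────► X ───► Y ───────► ⊤
  │                     ▲ │
  └─────────────────────┘ └───────► ⊥
       γ/(1+γ)           other actions
```

*Figure 1: A five-state MDP. The states ⊤ and ⊥ are absorbing. The reward is 1 at ⊤ and for action $a_0$ at Y, and 0 otherwise.*

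To see the difficulty, consider Figure 1. Attach to each state a finite label and a vector of real numbers that evolves by affine maps with uniform noise. Let these extra coordinates affect neither the rewards nor the transitions shown. Bisimulation metrics ignore them, and so does $Q^*$. A policy may react to them, however, so $d_{\Delta_\forall}$ cannot ignore them.

We show that the extra coordinates can be chosen so that the distance between two copies of S is almost $2\kappa$ if a given Turing machine halts, and almost zero otherwise. Here and throughout,

$$\kappa=\frac{\gamma^2}{1+\gamma}V_{\max}.$$

No algorithm can therefore guarantee an error below $\kappa$. We also show that error $\kappa$ is achievable. For $\gamma=0.99$ it is about $0.493\,V_{\max}$, for a quantity that always lies in $[0,V_{\max}]$.

## 2 Overview

Our first contribution is the lower bound (Theorem 1). The closest earlier result is due to Bellemare et al. (2019), who proved that exactly maximizing a signed linear functional of $V^\pi$ is NP-hard in finite MDPs. Kiefer and Tang (2020) classified qualitative problems about comparing finite labelled MDPs under memoryless strategies. Theorem 1 concerns the continuous setting for which $d_{\Delta_\forall}$ was designed, and it applies to algorithms of any running time. Undecidability is known for partially observable planning (Madani, Hanks and Condon 2003), but there it relies on an unbounded horizon.

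The proof passes through a result on classical two-player games with real-valued questions: their value cannot be approximated (Theorem 2). For entangled players with finitely many questions, the analogous statement is due to Ji et al. (2020). Our argument is unrelated to theirs and reduces from Hilbert's tenth problem. Hatami and Norine (2011) also reduced from that problem, to show that exact inequalities between graph densities are undecidable. Those inequalities can still be verified up to any positive error, whereas we need a constant gap.

Our second contribution is the *envelope metric*, which makes every $Q^\pi$ 1-Lipschitz and exceeds $d_{\Delta_\forall}$ by at most $2\kappa$ in every MDP (Theorem 4). Together the two bounds give the exact approximation threshold (Corollaries 1 and 2).

We borrow several tools:

- The linearity test is due to Blum, Luby and Rubinfeld (1993), and its Fourier analysis to Bellare et al. (1996).
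- Identity (1) below is a standard manipulation of generalized polynomials (see Bergelson and Leibman 2007).
- Austin (2013) proved that classes of solutions to linear functional equations on compact groups are uniformly separated. Lemma 1 is an elementary, explicit statement in that spirit.
- Our passage from games to MDPs uses the long code (Bellare, Goldreich and Sudan 1998), decoded by squared Fourier coefficients as in Håstad (2001).
- Lemma 2 uses the state-by-state description of the set of value functions (Dadashi et al. 2019; Wang et al. 2022).

## 3 Background

An MDP $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma\rangle$ has a standard Borel state space, finitely many actions, rewards in $[0,1]$ and a discount $\gamma\in(0,1)$. We put $V_{\max}=1/(1-\gamma)$ and write $\Pi$ for the set of stationary, possibly stochastic, Borel policies. For a bounded Borel function $V$, let

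$$Q_V(s,a)=\mathcal R_s^a+\gamma\int V\,d\mathcal P_s^a,$$

so that $Q^\pi=Q_{V^\pi}$. The best and worst value functions $V^*$ and $V_*$ are the bounded solutions of $V=\max_aQ_V$ and $V=\min_aQ_V$. Every policy satisfies $0\le V_*\le V^\pi\le V^*\le V_{\max}$.

### 3.1 Affine MDPs and computability

**Definition 1.** An **affine MDP** has states $(z,x)$, where the *mode* $z$ ranges over a finite set and the *position* $x$ ranges over $\mathbb R^D$. The reward depends only on the mode and the action. Each mode and action also specify a finite distribution over *branches* $(z',L,K,o)$. The next state is

$$(z',\;Lx+Kw+o),\qquad w\text{ uniform on }[0,1]^D.$$

The discount, rewards, probabilities, matrices $L,K$ and offsets $o$ are rational.

The case $D=0$ gives finite MDPs. In general, states with the same mode are bisimilar. The bisimulation metric $d^\sim$, its lax version $d^{\sim_{lax}}$ and the optimal-value metric $d_{\Delta^*}$ therefore coincide with those of the finite MDP on the modes. In particular, $d^\sim$ can be computed in polynomial time (arXiv:2612.22698).

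A real-valued function of finite data is **computable** if some algorithm returns its value to any requested accuracy. Input states always have exact rational coordinates. We write $H\subset\mathbb N$ for the halting set, which is recursively enumerable and undecidable.

**Fact A** (Davis, Putnam, Robinson and Matiyasevich; see Davis 1973). Every recursively enumerable $W\subseteq\mathbb Z$ has the form $\{w:\exists y\in\mathbb Z^m,\ p(w,y)=0\}$ for some polynomial $p$ with integer coefficients.

### 3.2 Games

**Definition 2.** An **affine game** $G$ has finite sets $C,I,J,\Lambda,\Sigma$ and dimensions $D_1,D_2$. For each $(c,i)\in C\times I$ it specifies an element $j_{ci}\in J$, a rational affine map $\ell_{ci}:\mathbb R\times\mathbb R^{D_1}\to\mathbb R^{D_2}$, and a map $p_{ci}:\Lambda\to\Sigma$.

At a public parameter $\theta$, a referee draws $c\in C$, $i\in I$ and $u\in[0,1]^{D_1}$ independently and uniformly. The first player sees $(c,u)$ and answers $a\in\Lambda$. The second sees $v=(j_{ci},\ell_{ci}(\theta,u))$ and answers $b\in\Sigma$. They win if $p_{ci}(a)=b$. The value $\mathrm{val}(G,\theta)$ is the supremum of the winning probability over Borel strategies.

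Private randomization does not raise the value, since a randomized Borel strategy is an average of deterministic ones. A pair of strategies is *perfect* if it wins with probability one.

In the repeated game $G^{\otimes k}$, the referee makes $k$ independent draws at the same $\theta$, each player sees all $k$ of their questions, and all $k$ rounds must be won. This is again an affine game.

A *finite projection game* has finitely many questions, and each answer of the first player determines at most one accepted answer of the second. Weights, and multiple constraints between two questions, are allowed.

**Fact B** (Rao 2011, following Raz 1998; in this form, Dinur and Steurer 2014, Corollary 1.2). If a finite projection game has value at most $1-\delta$, its $k$-fold repetition has value at most $(1-\delta^2/16)^k$.

## 4 Uncomputability of the all-policy metric

Our first result makes the introductory example precise. The MDP is fixed, and only the two states vary. Proofs for this section and the next are in the appendix.

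**Theorem 1.** For every rational $\gamma\in(0,1)$ and every $\epsilon>0$, there are an affine MDP and a computable sequence of pairs of rational states $(s_n,t_n)$ such that

$$n\in H\implies d_{\Delta_\forall}(s_n,t_n)\ge2\kappa-\epsilon,\qquad n\notin H\implies d_{\Delta_\forall}(s_n,t_n)\le\epsilon.$$

The MDP has Figure 1 as a bisimulation quotient, and all $s_n,t_n$ lie in the class S.

In particular, $d^\sim$, $d^{\sim_{lax}}$ and $d_{\Delta^*}$ vanish on all these pairs. The source of the difficulty is the following game. Put $\theta_n=4^{-n}/2$.

**Theorem 2.** There are an affine game $G$ with $D_1=3$, $D_2=2$ and a constant $\delta>0$ with the following property. If $n\in H$, then $G$ has perfect strategies at $\theta_n$. If $n\notin H$, then $\mathrm{val}(G,\theta_n)\le1-\delta$.

The idea is that a function with finitely many values can store an arbitrarily large integer as its frequency. A linearity test forces it to be close to $x\mapsto\xi x \bmod 1$ for some $\xi\in\mathbb Z$, and sums of frequencies are then easy to check. The obstacle is to check products with an error that does not depend on the size of the integers.

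Write each real $t$ as $[t]+\langle t\rangle$, with $[t]\in\mathbb Z$ and $\langle t\rangle\in[-\frac12,\frac12)$, and put $\|t\|=|\langle t\rangle|$. For integers $\xi,\xi',\xi''$, expanding the products gives

$$\langle\xi x\rangle\langle\xi'y\rangle-\langle\xi''x\rangle\langle y\rangle\equiv(\xi\xi'-\xi'')xy+\phi(y)x+\psi(x)y\pmod 1,\tag{1}$$

where $\phi(y)=\xi''[y]-\xi[\xi'y]$ and $\psi(x)=[\xi''x]-\xi'[\xi x]$ are integers. Each of the last two terms is linear in one of the variables, which can be tested. The next lemma shows that such terms cannot imitate the first one.

**Lemma 1.** Let $m\ne0$ be an integer and let $\phi,\psi:[0,1)\to\mathbb Z$ be Borel. For independent uniform $x,y\in[0,1)$,

$$\mathbb E\,\|mxy-\phi(y)x-\psi(x)y\|\ge\tfrac1{48}.$$

In Theorem 1 the dimension and the number of actions grow as $\epsilon\to0$. A longer horizon lets us keep both small.

**Theorem 3.** For every $\epsilon>0$ there are an integer $T$, an affine MDP with two actions and $D=4$, and a computable sequence of pairs of rational states $(s_n,t_n)$ with the following property. For every choice of discount, $d_{\Delta_\forall}(s_n,t_n)$ equals $\gamma^TV_{\max}$ if $n\in H$, and is at most $\epsilon\gamma^TV_{\max}$ otherwise.

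So no constant-factor approximation is computable even with two actions in dimension four. As $\gamma\to1$, the best additive error in this class is still $(\frac12-o(1))V_{\max}$.

## 5 Optimal approximation

### 5.1 The envelope metric

We now match Theorem 1. To do so, we replace the set of value functions by the smallest box that contains it.

**Definition 3.** The **envelope metric** is

$$d_\square(s,t)=\sup_{V\text{ Borel},\ V_*\le V\le V^*}\ \max_{a\in\mathcal A}|Q_V(s,a)-Q_V(t,a)|.$$

It is a pseudo-metric, being a supremum of pseudo-metrics. If $\mathcal P_s^a-\mathcal P_t^a=\mu^+-\mu^-$ is the Jordan decomposition, then

$$\sup_{V_*\le V\le V^*}\big(Q_V(s,a)-Q_V(t,a)\big)=\mathcal R_s^a-\mathcal R_t^a+\gamma\int V^*d\mu^+-\gamma\int V_*\,d\mu^-.\tag{2}$$

The distance $d_\square(s,t)$ is the maximum of (2) over the actions and the two orderings of $s,t$. The next lemma says that one policy can move towards any prescribed corner of the box.

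**Lemma 2.** For every Borel set $U\subseteq\mathcal S$ there is a policy $\pi\in\Pi$ with

$$V^\pi\ge V^*-\tfrac{\gamma}{1+\gamma}V_{\max}\ \text{ on }U,\qquad V^\pi\le V_*+\tfrac{\gamma}{1+\gamma}V_{\max}\ \text{ outside }U.$$

**Theorem 4.** In every MDP,

$$d_{\Delta_\forall}\le d_\square\le d_{\Delta_\forall}+2\kappa.$$

The envelope metric is computable for affine MDPs. For finite MDPs it can be computed exactly in polynomial time.

### 5.2 Categorizing MDPs and achievable error

**Corollary 1.** Fix a rational discount, and let $d'$ be a computable function of an affine MDP and two rational states. If $d'-d_{\Delta_\forall}$ always lies in an interval $[l,r]$, then $r-l\ge2\kappa$. The envelope metric attains this bound. In particular, the least achievable additive error is $\kappa$, attained by $d_\square-\kappa$.

This also limits one-sided estimates. A computable metric that makes every $Q^\pi$ 1-Lipschitz lies above $d_{\Delta_\forall}$, so its worst-case excess is at least that of $d_\square$. An estimate obtained by evaluating a sample of policies lies below $d_{\Delta_\forall}$, so its worst-case shortfall is at least $2\kappa$, whichever algorithm selects the sample.

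**Corollary 2.** Fix a rational discount and $\epsilon\in(0,\kappa)$. In finite MDPs, it is NP-hard to distinguish $d_{\Delta_\forall}(s,t)\ge2\kappa-\epsilon$ from $d_{\Delta_\forall}(s,t)\le\epsilon$. Unless P = NP, the least additive error achievable in polynomial time is therefore $\kappa$.

Our hard continuous MDPs use noise, but their noise matrices are singular. Both features are necessary.

**Proposition 1.** The metric $d_{\Delta_\forall}$ is computable for affine MDPs in which every $K$ is zero, and for those in which every $K$ is invertible.

| Class of MDPs | Running time | Least error for $d_{\Delta_\forall}$ |
|---|---|---|
| Finite | Polynomial | $\kappa$, unless P = NP |
| Affine, every $K$ zero | Unlimited | $0$ |
| Affine, every $K$ invertible | Unlimited | $0$ |
| Affine | Unlimited | $\kappa$ |

*Table 1: How well the all-policy metric can be approximated.*

## 6 Discussion

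Asking for continuity of every Q-function gives weight to every policy, including those that react to irrelevant coordinates at arbitrarily fine scales. Our results measure the cost of this requirement. In the worst case, no computation improves on a formula built from the best value function, the worst value function and one transition. Bisimulation metrics avoid the difficulty on our examples because they discard the irrelevant coordinates.

These are worst-case statements, and our MDPs have a very large number of modes. They do not conflict with the experiments of Le Lan, Bellemare and Castro (2021) on random finite MDPs. We have not determined the exact threshold for a fixed number of actions, or the least dimension in which $d_{\Delta_\forall}$ is uncomputable.

## 7 Broader Impact

The results describe limits on algorithms for comparing states. We foresee no direct societal effects.

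# Appendix

## A Proofs of the section Uncomputability of the all-policy metric

### A.1 Reading integers from functions

In this subsection and the next, $x,x',y$ are independent and uniform on $[0,1)$. We repeatedly use that $\mathbb E\|mx\|=\frac14$ for every nonzero integer $m$.

**Lemma 3.** Let $g:\mathbb R\to\mathbb R$ be Borel with period 1, and put $\rho=\mathbb E\|g(x)+g(x')-g(x+x')\|$. Then $\mathbb E\|g(x)-\xi x\|\le\sqrt\rho$ for some $\xi\in\mathbb Z$.

*Proof.* We use $8\|t\|^2\le1-\cos2\pi t\le2\pi\|t\|$. For $F=e^{2\pi ig}$,

$$1-2\pi\rho\le\operatorname{Re}\mathbb E\big[F(x)F(x')\overline{F(x+x')}\big]=\sum_{\xi\in\mathbb Z}|\hat F(\xi)|^2\operatorname{Re}\hat F(\xi).$$

The weights $|\hat F(\xi)|^2$ sum to one, so some $\xi$ has $\operatorname{Re}\hat F(\xi)\ge1-2\pi\rho$. For this $\xi$ we get $8\,\mathbb E\|g(x)-\xi x\|^2\le2\pi\rho$. Cauchy–Schwarz finishes the proof. ∎

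**Proof of Lemma 1.** Put $h(x)=mx-\psi(x)$ and $e(x,y)=h(x)y-\phi(y)x$. We must show that $\mathbb E\|e\|\ge\frac1{48}$.

Let $x''\in[0,1)$ be $x+x'$ reduced modulo 1. Since $x+x'-x''$ is an integer, so is

$$M=h(x)+h(x')-h(x''),$$

and moreover $e(x,y)+e(x',y)-e(x'',y)\equiv My\pmod1$. As $M$ does not depend on $y$,

$$3\,\mathbb E\|e\|\ge\mathbb E\|My\|=\tfrac14\Pr(M\ne0).$$

It remains to show that $\Pr(M\ne0)\ge\frac14$. The real random variables $X=h(x)$, $X'=h(x')$ and $X''=h(x'')$ are pairwise independent and identically distributed. They are almost surely nonzero, because $h(x)=0$ forces $mx\in\mathbb Z$. Hence $p=\Pr(XX'>0)\ge\frac12$.

If $XX'>0$ and $M=0$, then $XX''>0$ and $|X''|>|X|$. By the symmetry between $X$ and $X''$, this last event has probability at most $p/2$. Therefore $\Pr(M\ne0)\ge p-p/2\ge\frac14$. ∎

### A.2 Proof of Theorem 2

**The equations.** Apply Fact A to $W=\{4^n:n\in H\}$. Move terms so that both sides of the equation have nonnegative coefficients, add 1 to both sides, and introduce a variable for each intermediate sum and product.

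This gives a finite system in integer variables $\xi_0,\xi_1,\dots$. It consists of $\xi_0=1$, *sum equations* $\xi_i+\xi_j=\xi_k$ and *product equations* $\xi_i\xi_j=\xi_k$. The final equality is written as $\xi_i\xi_0=\xi_j$. The values taken by $\xi_1$ over all solutions are exactly the elements of $W$.

**The tests.** Set

$$q=8\cdot10^{12},\qquad\tau=4/q,\qquad\eta=\sqrt{2\tau}=10^{-6},\qquad\Sigma=\tfrac1q\mathbb Z\cap[-\tfrac12,\tfrac12).$$

A *table* is a Borel function $\mathbb R^2\to\Sigma$. There is a table $f_i$ for each variable, and we abbreviate $f_i(x,0)$ to $f_i(x)$. There are also two tables $A_e,B_e$ for each product equation $e$.

Write $t\approx t'$ for $\|t-t'\|\le\tau$, and put $\omega=\frac18+\frac{x'}4$. In T1 and T2, $g$ ranges over the functions $f_i$, $A_e(\cdot,y)$ and $B_e(\cdot,y)$.

- **T1.** $g(x+1)=g(x)$.
- **T2.** $g(x)+g(x')\approx g(x+x')$.
- **T3.** $\|f_0(x+\omega)-f_0(x)-\frac14\|\le\frac18+\tau$.
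- **T4.** $f_i(x)+f_j(x)\approx f_k(x)$, for each sum equation.
- **T5.** $f_i(x)f_j(y)-f_k(x)f_0(y)\approx A_e(x,y)+B_e(y,x)$, for each product equation $e$.
- **T6.** $f_1(x+\theta)-f_1(x)\approx\frac12$.

Each test reads at most six table entries, at points that are rational affine functions of $\theta$ and $u=(x,x',y)$. Whether it passes depends only on the entries read.

**Claim 1.** If $n\in H$, some tables always pass every test at $\theta_n$.

Take a solution with $\xi_1=4^n$. Let $\operatorname{rd}(t)\in\Sigma$ be $\langle t\rangle$ rounded down to a multiple of $1/q$, and put $f_i(x)=\operatorname{rd}(\xi_ix)$. For a product equation $e$, take $\phi,\psi$ from (1) and put

$$A_e(x,y)=\operatorname{rd}(\phi(y)x),\qquad B_e(y,x)=\operatorname{rd}(\psi(x)y).$$

T1 holds exactly. Without rounding, T2–T6 hold with $\tau$ replaced by zero. For T5 this is (1), and for T6 it is $\xi_1\theta_n=\frac12$. Rounding moves each entry, and each product of two entries, by at most $1/q$. Every test has at most four such terms, which proves the claim.

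**Claim 2.** If some tables fail each test with probability at most $\tau$ at $\theta_n$, then $n\in H$.

*Step 1: periodicity.* Restrict each table to first coordinate in $[0,1)$ and extend it periodically in that coordinate. Among T2–T6, only the entries at $x+x'$, $x+\omega$ and $x+\theta_n$ can change. Given $(x',y)$, each of these points is uniform on a unit interval inside $[0,2]$. By T1, the corresponding entry changes with probability at most $\tau$.

The new tables thus fail each test with probability at most $2\tau$. Since $\|\cdot\|\le\frac12$, every test of the form $t\approx t'$ now satisfies

$$\mathbb E\|t-t'\|\le2\tau=\eta^2.\tag{3}$$

*Step 2: frequencies.* By T2, (3) and Lemma 3, there are integers $\xi_i$ with

$$\mathbb E\|f_i(x)-\xi_ix\|\le\eta.\tag{4}$$

Apply Lemma 3 also to each slice of $A_e$ and $B_e$ obtained by fixing the second argument. Choose the first suitable integer in a fixed enumeration of $\mathbb Z$, so that the choice is Borel. By Jensen's inequality, this gives integer-valued Borel functions $\phi_e,\psi_e$ with

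$$\mathbb E\|A_e(x,y)-\phi_e(y)x\|\le\eta,\qquad\mathbb E\|B_e(y,x)-\psi_e(x)y\|\le\eta.\tag{5}$$

We also need a version of (4) for real distance. The variable $\langle\xi_ix\rangle$ is either uniform or identically zero. So, outside an event of probability at most $3\sqrt\eta$, both $|\langle\xi_ix\rangle|\le\frac12-\sqrt\eta$ and $\|f_i(x)-\xi_ix\|<\sqrt\eta$ hold. Together they imply $|f_i(x)-\langle\xi_ix\rangle|<\sqrt\eta$. This difference never exceeds 1, so

$$\mathbb E|f_i(x)-\langle\xi_ix\rangle|\le4\sqrt\eta.\tag{6}$$

*Step 3: $\xi_0=1$.* The point $x+\omega$ is uniform modulo 1. Hence T3 and (4) give

$$\mathbb E\big(\|\xi_0\omega-\tfrac14\|-\tfrac18\big)_+\le3\eta.$$

If $\xi_0\in\{0,-1\}$, the left side is at least $\frac18$. If $|\xi_0|\ge2$, then $\xi_0\omega$ is uniform on an interval of length $l\ge\frac12$. The set $\{t:\|t-\frac14\|\le\frac3{16}\}$ meets this interval in measure at most $\frac38\lceil l\rceil\le\frac34l$. The left side is then at least $\frac14\cdot\frac1{16}$. Both bounds exceed $3\eta$, so $\xi_0=1$.

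*Step 4: sums.* By T4, (3) and (4), we have $\mathbb E\|(\xi_i+\xi_j-\xi_k)x\|\le4\eta<\frac14$. Hence $\xi_i+\xi_j=\xi_k$.

*Step 5: products.* All factors in T5 have absolute value at most $\frac12$. By (3), (5) and (6),

$$\mathbb E\big\|\langle\xi_ix\rangle\langle\xi_jy\rangle-\langle\xi_kx\rangle\langle y\rangle-\phi_e(y)x-\psi_e(x)y\big\|\le\eta^2+2\eta+8\sqrt\eta<\tfrac1{48}.$$

By (1), the expression inside the norm is congruent modulo 1 to one of the form in Lemma 1, with $m=\xi_i\xi_j-\xi_k$. Hence $m=0$.

*Step 6: the input.* The $\xi_i$ solve the system, so $\xi_1=4^{n'}$ for some $n'\in H$. By T6, (3) and (4), we have $\|\xi_1\theta_n-\frac12\|\le3\eta$. The number $\xi_1\theta_n=4^{n'-n}/2$ is an integer if $n'>n$, and lies in $(0,\frac18]$ if $n'<n$. Hence $n=n'\in H$, which proves Claim 2.

**The game.** We use the usual constraint-versus-variable construction. Let $C$ be the set of tests, $J$ the set of table names, $I=\{1,\dots,6\}$ and $\Lambda=\Sigma^6$. Pad each test to six queries by repeating a query, and let $(j_{ci},\ell_{ci})$ describe query $i$ of test $c$.

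For each $c$, fix a map from $\Sigma^6$ onto the nonempty set of passing tuples that leaves those tuples unchanged. Let $p_{ci}$ be its $i$-th coordinate.

If $n\in H$, both players answer from the tables of Claim 1 and always win.

Conversely, a strategy of the second player is a family of tables. Whenever these tables fail test $c$ at $u$, the players lose for at least one value of $i$. If they lose with probability at most $\delta=\tau/(6|C|)$, then each test fails with probability at most $\tau$, and Claim 2 gives $n\in H$. ∎

### A.3 From games to MDPs

We first extend Fact B to real-valued questions.

**Lemma 4.** If $\mathrm{val}(G,\theta)\le1-\delta$, then $\mathrm{val}(G^{\otimes k},\theta)\le(1-\delta^2/16)^k$.

*Proof.* Fix strategies for $G^{\otimes k}$ and a number $\rho>0$. The questions lie in bounded sets, and half-open dyadic cubes generate the Borel sets. At a fine enough dyadic level, each strategy therefore agrees, with probability at least $1-\rho$, with one that depends only on the discrete part of its question and on the cube containing the real part.

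Such a cube is a product of $k$ cubes, one for each round. The new strategies are thus strategies for $(G')^{\otimes k}$, where $G'$ is the version of $G$ in which players are told cubes instead of points. The game $G'$ is a finite projection game of value at most $\mathrm{val}(G,\theta)$. By Fact B, the original strategies win with probability at most $(1-\delta^2/16)^k+2\rho$. Now let $\rho\to0$. ∎

Next we encode the second player's answer. Fix a game $G$, a parameter $\theta$, a set $\Omega$ of size $N\ge2$ and a symbol $r\in\Omega$. Let $\alpha$ be uniform on $\Omega^\Sigma$. For a Borel function $g(v,\alpha)\in[0,1]$, define

$$\hat g_v(b)=\mathbb E_\alpha[g(v,\alpha)\mid\alpha_b=r]-\mathbb E_\alpha[g(v,\alpha)].$$

Given also a randomized strategy of the first player, define the *bias* as $\beta=\mathbb E\,\hat g_v(p_{ci}(a))$. The expectation is over the referee's draws and the answer $a$.

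**Lemma 5.** $|\beta|\le\frac12\sqrt{(N-1)\,\mathrm{val}(G,\theta)}$.

*Proof.* The functions $\chi_b=N\mathbf 1\{\alpha_b=r\}-1$ are orthogonal, with mean zero and second moment $N-1$. We have $\hat g_v(b)=\mathbb E_\alpha[(g-\frac12)\chi_b]$, so Bessel's inequality gives $\sum_b\hat g_v(b)^2\le(N-1)/4$.

The second player can therefore answer each $b$ with probability at least $4\hat g_v(b)^2/(N-1)$. It follows that

$$\mathrm{val}(G,\theta)\ge\frac4{N-1}\,\mathbb E\big[\hat g_v(p_{ci}(a))^2\big]\ge\frac{4\beta^2}{N-1}.\qquad∎$$

**Proof of Theorem 1.** Choose $N\ge2$ with $2\kappa/N\le\epsilon$. Then choose $k$ with $\kappa\sqrt{N(1-\delta^2/16)^k}\le\epsilon$. Let $G$ now denote the $k$-fold repetition of the game of Theorem 2.

The action set is $\Lambda$, with one distinguished element $a_0$. Positions lie in $\mathbb R^{1+3k}$ and are padded with zeros where needed. Their first coordinate $\theta$ never changes. The modes are $\mathsf S_\sigma$, $\mathsf X_{\sigma,c}$, $\mathsf Y_{\sigma,j,\alpha}$, $\top$ and $\bot$, where $\sigma\in\{+,-\}$, $c\in C$, $j\in J$ and $\alpha\in\Omega^\Sigma$. The transitions are as follows.

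1. At $\mathsf S_\sigma$, under any action, draw $c,i,u,\alpha$ independently and uniformly. With probability $\frac1{1+\gamma}$ move to $(\mathsf X_{\sigma,c};\theta,u)$. Otherwise move to $(\mathsf Y_{-\sigma,j_{ci},\alpha};\theta,\ell_{ci}(\theta,u))$, which has the opposite sign.
2. At $(\mathsf X_{\sigma,c};\theta,u)$, under action $a$, draw $i$ uniformly and draw $\alpha$ uniformly subject to $\alpha_{p_{ci}(a)}=r$. Move to $(\mathsf Y_{\sigma,j_{ci},\alpha};\theta,\ell_{ci}(\theta,u))$.
3. At a $\mathsf Y$ mode, action $a_0$ pays 1 and leads to $\top$. All other actions lead to $\bot$.

The modes $\top$ and $\bot$ are absorbing, $\top$ pays 1, and all remaining rewards are zero. This is an affine MDP. Grouping its modes by their letter gives a bisimulation whose quotient is Figure 1. Put $s_n=(\mathsf S_+;\theta_n,0)$ and $t_n=(\mathsf S_-;\theta_n,0)$.

Fix $n$ and a policy $\pi$. For $v=(j,\ell)$, let $g_\sigma(v,\alpha)$ be the probability of $a_0$ at $(\mathsf Y_{\sigma,j,\alpha};\theta_n,\ell)$. The value of that state is $V_{\max}\,g_\sigma(v,\alpha)$.

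On the modes $\mathsf X_{\sigma,c}$, the policy is a strategy of the first player. Let $\beta_\sigma$ be the bias of this strategy with respect to $g_\sigma$. Let $\bar g_\sigma$ be the mean of $g_\sigma$ over the referee's question $v$ and an unconditioned $\alpha$.

The route from $\mathsf S_\sigma$ through $\mathsf X$ contributes $\frac1{1+\gamma}\gamma^2V_{\max}(\bar g_\sigma+\beta_\sigma)$ to the Q-value. The direct route contributes $\frac\gamma{1+\gamma}\gamma V_{\max}\bar g_{-\sigma}$. For every action $a$, therefore,

$$Q^\pi\big((\mathsf S_\sigma;\theta_n,0),a\big)=\kappa(\bar g_++\bar g_-+\beta_\sigma),$$

and so

$$Q^\pi(s_n,a)-Q^\pi(t_n,a)=\kappa(\beta_+-\beta_-).$$

If $n\notin H$, Lemmas 4 and 5 bound the absolute value of this difference by $\epsilon$, for every $\pi$.

If $n\in H$, play the perfect strategies of Theorem 2 in every round, and let $F$ be the resulting strategy of the second player. Let $\pi$ follow the first player's strategy on all $\mathsf X$ modes, and put

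$$g_+(v,\alpha)=\mathbf 1\{\alpha_{F(v)}=r\},\qquad g_-=1-g_+.$$

Then $\beta_+=1-1/N=-\beta_-$, so the difference is at least $2\kappa-\epsilon$. ∎

**Proof of Theorem 3.** Use the game of Theorem 2 without repetition, and take $\Omega=\{+,-\}$. Fix a surjection $\{0,1\}^h\to\Lambda$. The MDP has $k$ stages with disjoint modes, and its positions lie in $\mathbb R^4$. Each stage has two entries, $(+;\theta,0)$ and $(-;\theta,0)$. From entry $\sigma$ the stage runs as follows.

1. In one step, draw $c$ and $u$. Record $(\sigma,c)$ in the mode and $(\theta,u)$ in the position.
2. In $h$ steps, the agent selects $a\in\Lambda$ bit by bit, with the earlier bits stored in the mode. On the last of these steps, draw $i$ uniformly and draw $\alpha$ uniformly subject to $\alpha_{p_{ci}(a)}=\sigma$. Move to mode $(j_{ci},\alpha)$ and position $(\theta,\ell_{ci}(\theta,u),0)$. The sign $\sigma$ is no longer recorded.
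3. In one step, the agent selects one of the two entries of the next stage.

After stage $k$ come two absorbing entries. The entry $+$ pays 1, and every other reward in the MDP is zero. Put $T=k(h+2)$, and let $s_n,t_n$ be the two entries of the first stage at $\theta_n$.

Fix a policy. Let $\Delta_l$ be the probability of leaving stage $l$ by $+$ after entering by $+$, minus the same probability after entering by $-$. This is the determinant of the stage's $2\times2$ transition matrix. Determinants multiply, so

$$Q^\pi(s_n,a)-Q^\pi(t_n,a)=\gamma^TV_{\max}\prod_{l=1}^k\Delta_l.$$

Let $g(v,\alpha)$ be the probability of selecting $+$ in step 3 of stage $l$. Then $\Delta_l$ is the difference of two biases of this same function, one with $r=+$ and one with $r=-$.

If $n\notin H$, Lemma 5 gives $|\Delta_l|\le\sqrt{1-\delta}$. If $n\in H$, the perfect strategies and $g=\mathbf 1\{\alpha_{F(v)}=+\}$ give $\Delta_l=1$, which is the largest possible absolute value. Choosing $k$ with $(1-\delta)^{k/2}\le\epsilon$ completes the proof. ∎

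## B Proofs of the section Optimal approximation

**Proof of Lemma 2.** Put $\lambda=V_{\max}/(1+\gamma)$, so that $\lambda+\gamma\lambda=V_{\max}$. Let $h=\lambda$ on $U$ and $h=\gamma\lambda$ outside $U$. The map

$$V\mapsto\operatorname{median}\Big(\min_aQ_V(\cdot,a),\ h,\ \max_aQ_V(\cdot,a)\Big)$$

is a $\gamma$-contraction on the bounded Borel functions. Let $V$ be its fixed point.

At each state, $V$ lies between $\min_aQ_V$ and $\max_aQ_V$. Mixing the first minimizing action with the first maximizing action gives a Borel policy $\pi$ with $V=\sum_a\pi(a|\cdot)Q_V(\cdot,a)$. Hence $V=V^\pi$.

Let $e=\sup(V^*-V)\ge0$. We have $V\ge\min(h,\max_aQ_V)$ and $\max_aQ_V\ge V^*-\gamma e$. Thus, at every state,

$$V^*-V\le\max(V_{\max}-h,\ \gamma e).$$

Taking the supremum gives $e\le\max(\lambda,\gamma e)$, so $e\le\lambda$. On $U$ we have $V_{\max}-h=\gamma\lambda$, and therefore $V^*-V\le\gamma\lambda$ there.

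In the same way, $e'=\sup(V-V_*)$ satisfies $V-V_*\le\max(h,\gamma e')$. This gives $e'\le\lambda$, and then $V-V_*\le\gamma\lambda$ outside $U$. ∎

For the computability statements we use a routine grid approximation (compare Chow and Tsitsiklis 1989).

**Lemma 6.** Let $K$ be a rational $r\times D$ matrix of rank $r$, and let $\nu_o$ be the law of $Kw+o$, with $w$ uniform on $[0,1]^D$.

1. The map $o\mapsto\nu_o$ is Lipschitz in total variation.
2. Spreading the mass of $\nu_o$ uniformly within each cell of the grid of mesh $1/m$ changes it by $O(1/m)$ in total variation.

The constants are computable from $K$. For rational $o$, only finitely many cells have positive mass, and their masses are rational and can be computed exactly.

*Proof.* Let $K^+$ be a rational right inverse of $K$. Shifting $o$ by $h$ has the same effect as shifting the cube by $K^+h$. The density $f$ of $\nu_o$ therefore satisfies $\|f(\cdot+h)-f\|_{L^1}\le2|K^+h|_1$, which proves part 1.

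If $\bar f$ is the cell average of $f$, then

$$\|f-\bar f\|_{L^1}\le m^r\int_{|h|_\infty\le1/m}\|f(\cdot+h)-f\|_{L^1}\,dh=O(1/m).$$

Finally, $\nu_o$ has bounded support, and each cell mass is the volume of a rational polytope in $[0,1]^D$. ∎

**Proof of Theorem 4.** Every $V^\pi$ lies between $V_*$ and $V^*$, so $d_{\Delta_\forall}\le d_\square$.

For the other inequality, fix $s,t,a$. Let $U$ be a Borel set that carries $\mu^+$ and is null for $\mu^-$. Formula (2) holds because its supremum is attained by taking $V=V^*$ on $U$ and $V=V_*$ elsewhere.

Let $\pi$ be the policy of Lemma 2 for this set. Each of $\mu^+$ and $\mu^-$ has mass at most one. Hence $Q^\pi(s,a)-Q^\pi(t,a)$ falls short of (2) by at most

$$\gamma\cdot2\cdot\frac{\gamma}{1+\gamma}V_{\max}=2\kappa.$$

Maximizing over $a$ and the two orderings of $s,t$ proves the bound.

In a finite MDP, $V^*$ and $V_*$ are found by linear programming, and (2) is a finite sum. This takes polynomial time.

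In an affine MDP, $V^*$ and $V_*$ are those of the finite MDP on the modes. It remains to compute the mass that $\mu^\pm$ gives to each mode. From a rational state, the law of each branch has a density on the rational affine subspace $Lx+o+\operatorname{range}K$ within its mode. It is a point mass if $K=0$.

Group the branches of $\mathcal P_s^a$ and $\mathcal P_t^a$ by mode and subspace, using exact linear algebra. Laws in different groups are mutually singular, so the Jordan decomposition can be taken group by group. Point masses are handled exactly. In any other group, choose rational affine coordinates on the subspace and apply Lemma 6. It yields explicit step densities within $O(1/m)$ in total variation, and hence the required masses to any accuracy. ∎

**Proof of Corollary 1.** Suppose that $r-l<2\kappa$. Apply Theorem 1 with $\epsilon$ so small that $\epsilon+r<2\kappa-\epsilon+l$. Then $d'(s_n,t_n)\le\epsilon+r$ if $n\notin H$, and $d'(s_n,t_n)\ge2\kappa-\epsilon+l$ if $n\in H$. Evaluating $d'$ to a fixed accuracy would decide $H$, which is impossible. The remaining statements follow from Theorem 4. ∎

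The same argument covers randomized algorithms that meet the guarantee with probability at least $2/3$ on each input. One enumerates the finite strings of coin tosses until the runs giving one verdict have total probability above $1/2$.

**Proof of Corollary 2.** By the PCP theorem (Arora et al. 1998), there is $\delta_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a $\delta_0$ fraction of the clauses.

Given a formula, let $C$ be its clauses and $J$ its variables. Put $I=\{1,2,3\}$, $\Sigma=\{0,1\}$ and $\Lambda=\Sigma^3$, and define $j_{ci}$ and $p_{ci}$ as at the end of Section A.2. This is an affine game with $D_1=D_2=0$. It has perfect strategies in the first case, and value at most $1-\delta_0/3$ in the second.

Apply the construction in the proof of Theorem 1 to this game, omitting the unused coordinate $\theta$. Since $k$ and $N$ are constants, the result is a finite MDP of polynomial size with the stated gap. Theorem 4 gives the matching algorithm. ∎

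**Proof of Proposition 1.** First consider a countable MDP in which every transition has a finite, computable support with rational probabilities. This includes the case where every $K$ is zero, once we restrict to rational states.

Keep the states reachable from $s$ or $t$ within $T$ steps, and redirect all transitions leaving this set to a sink with zero reward. For every policy, this changes the Q-values at $s$ and $t$ by at most $\gamma^TV_{\max}$. In the resulting finite MDP,

$$\|Q^\pi-Q^{\pi'}\|_\infty\le V_{\max}^2\max_{s'}|\pi(\cdot|s')-\pi'(\cdot|s')|_1.$$

A search over a finite net of policies therefore computes $d_{\Delta_\forall}(s,t)$ to any accuracy.

Now suppose that every $K$ is invertible. Take the grid of mesh $1/m$, and let $\hat x$ be the lower corner of the cell containing $x$. Replace $\mathcal P^a_{(z,x)}$ by the cell-averaged version of $\mathcal P^a_{(z,\hat x)}$.

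By Lemma 6, each transition changes by $O(1/m)$ in total variation, uniformly in the state and with a computable constant. Subtracting the two Bellman equations shows that every $Q^\pi$ changes by $O(V_{\max}^2/m)$, uniformly in $\pi$.

In the new MDP, transitions depend only on the current mode and cell, and the next position is uniform within its cell. So $Q^\pi$ depends only on the cell averages of $\pi$. Its Q-functions are therefore exactly those of a countable MDP on the pairs (mode, cell), to which the first part of the proof applies. ∎
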